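# Empirical Optimal Transport on Hölder Manifolds Adapts Only Partially to Lower Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under squared Euclidean costs, the empirical optimal transport (OT) cost between compactly supported measures converges at rate $n^{-2/d}$, $d\ge5$, if one of them lives on a compact $d$-dimensional $\mathcal C^2$ submanifold of $\mathbb R^D$. We determine the sharp exponent when the manifold is only of class $\mathcal C^\alpha=\mathcal C^{1,\alpha-1}$, where $1<\alpha<2$ and $d<D$. It is given by
$$\kappa=\frac12\sum_{j=0}^{D-1}\Big(1-\frac\alpha2\Big)^{\lfloor j/d\rfloor}.$$
For bounded continuous costs that are Lipschitz and semi-concave in the ambient variable, and for any second measure, the mean error is $O(n^{-1/2})$ if $\kappa<2$, and $O(n^{-1/\kappa+\eta})$ for every $\eta>0$ otherwise. Conversely, we construct one manifold and one pair of measures whose error under squared Euclidean costs is at least $n^{-1/\kappa}$, up to logarithms. If $\kappa>2$, no estimator has a better worst-case exponent on this manifold. Since $d/2<\kappa<\min(d/\alpha,D/2)$, the exponent lies strictly between the previously known bounds, and it depends on the ambient dimension. The main step is a bound with sharp exponent for the metric entropy of convex Lipschitz functions restricted to a $\mathcal C^\alpha$ manifold.

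## 1 Introduction

Optimal transport compares two probability measures through the cheapest way of rearranging one into the other. For $\mu\in\mathcal P(\mathcal X)$ and $\nu\in\mathcal P(\mathcal Y)$ on Polish spaces and a cost function $c$, the *OT cost* is
$$T_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,\mathrm d\pi ,$$
where $\Pi(\mu,\nu)$ is the set of couplings. In statistics, one or both measures are replaced by the empirical measures of $n$ i.i.d. observations. This gives the estimators
$$\hat T_{c,n}\in\{T_c(\hat\mu_n,\nu),\ T_c(\mu,\hat\nu_n),\ T_c(\hat\mu_n,\hat\nu_n)\},\tag{1.1}$$
in which we take the two samples to be independent.

The effect of dimension on empirical OT has been studied since Dudley (1969); see also Fournier and Guillin (2015). For squared Euclidean costs on bounded subsets of $\mathbb R^D$, $D\ge5$, Chizat et al. (2020) obtained the rate $n^{-2/D}$. Manole and Niles-Weed (2024) extended it to other smooth costs. Building on Niles-Weed and Rigollet (2022), they also showed that it is minimax up to logarithms.

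Hundrieser, Staudt and Munk (2024), henceforth HSM, discovered that one simple marginal is enough for a faster rate, and named this *lower complexity adaptation* (LCA). If $\mu$ lives on a compact $d$-dimensional $\mathcal C^2$ submanifold, their Theorem 3.8 replaces $D$ by $d$. The principle has since been extended to unbounded settings (Staudt and Hundrieser, 2023) and to entropic OT (Groppe and Hundrieser, 2023). Refined minimax bounds on Euclidean balls and cubes are due to Kato and Wang (2026) and Leung, Okada and Wong (2026).

We ask how much of LCA is owed to the smoothness of the manifold. It is convenient to describe a rate by its *entropy exponent* $k$, which stands for $n^{-1/2}$ if $k<2$ and for $n^{-1/k}$ if $k>2$. Consider squared Euclidean costs and a $\mathcal C^\alpha$ manifold with $1<\alpha<2$. The results of HSM give $k=D/2$ if the manifold is ignored, and $k=d/\alpha$ if the cost is read in charts (their Theorem 3.11). They show that $d/\alpha$ is sharp for rough costs on flat supports. For a smooth cost on a rough support, the only lower bound we are aware of is the flat one, $k\ge d/2$. The following example indicates why roughness matters.

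**Example.** Transport the uniform parameter $z\in[0,1]$ between the curves
$$x(z)=(z,\rho^\alpha\sin(z/\rho))\qquad\text{and}\qquad y(z)=(z,\sin(z/\rho)).$$
The first is bounded in $\mathcal C^\alpha$ uniformly in $\rho\le1$. Up to functions of one variable, which do not affect optimal plans, $|x(z')-y(z)|^2$ equals
$$|z-z'|^2+\rho^\alpha|\sin(z/\rho)-\sin(z'/\rho)|^2 .$$
At cost level $\delta=\rho^2$, the first term locates $z$ to within $\delta^{1/2}$. For most $z$, the second improves this by a factor $\delta^{(1-\alpha/2)/2}$. Each further ambient coordinate allows a further oscillation, with a smaller gain.

Our main result is that nothing does better than iterating this example. Put
$$\beta=1-\frac\alpha2,\qquad \kappa=\kappa(d,D,\alpha)=\frac12\sum_{j=0}^{D-1}\beta^{\lfloor j/d\rfloor}.\tag{1.2}$$
If $d$ divides $D$, then $\kappa=\frac d\alpha(1-\beta^{D/d})$. For $d<D$ and $1<\alpha<2$ we always have
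$$d/2<\kappa<\min(d/\alpha,\,D/2).$$
We prove that every exponent $k>\kappa$ is valid on compact $\mathcal C^\alpha$ manifolds, for Lipschitz semi-concave costs and arbitrary $\nu$ (Theorem 2.3). We also prove that a fixed pair of measures has bias at least $n^{-1/\kappa}$, up to logarithms, under squared Euclidean costs (Theorem 2.4). For $\kappa>2$, the lower bound extends to all estimators in the minimax sense (Theorem 3.1).

The upper bound is the harder half. It rests on an analogue, for restrictions to a manifold, of the entropy bounds for convex functions on convex bodies (Bronshtein, 1976; Guntuboyina and Sen, 2013; Gao and Wellner, 2017). Two families of ellipsoids interact in its proof. One describes where a convex function is nearly affine, and the other where the manifold is nearly flat. We count points by refining these families in several different orders, and then show that the resulting counts cannot all be large.

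Section 2 contains the upper and lower bounds, Section 3 their consequences, and Section 4 some open questions. The counting argument is carried out in Appendix A.

## 2 Partial Adaptation on Hölder Manifolds

Throughout, $1\le d<D$ are integers and $1<\alpha<2$. We write $|\cdot|$ for the Euclidean norm and $a\lesssim b$ if $a\le Cb$ for a constant $C$; the symbols $\gtrsim$ and $\asymp$ are used accordingly. We set
$$u_k=\frac12\sum_{j<k}\beta^j=\frac{1-\beta^k}{\alpha},\qquad q=\lfloor D/d\rfloor,\qquad\text{so that}\qquad \kappa=du_q+\tfrac12(D-qd)\beta^q.\tag{2.1}$$

**Assumption (Man).** The compact set $\mathcal X\subset\mathbb R^D$ is covered by finitely many sets which, after a rigid motion, have the form $\{(z,g(z)):z\in\mathcal U\}$. Here $\mathcal U\subset\mathbb R^d$ is a convex body, and $g:\mathcal U\to\mathbb R^{D-d}$ is differentiable with $(\alpha-1)$-Hölder Jacobian $\nabla g$.

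Every compact $d$-dimensional $\mathcal C^\alpha$ submanifold satisfies (Man).

### 2.1 Convexity and Complexity

We call $x_1,\dots,x_N\in\mathbb R^D$ *$\delta$-exposed* if there are $1$-Lipschitz affine functions $\ell_1,\dots,\ell_N$ with
$$\ell_p(x_p)\ge \ell_{p'}(x_p)+\delta\qquad\text{for all }p\ne p'.$$

**Proposition 2.1 (Exposed points).** *Assume (Man) and let $\eta>0$. For $0<\delta\le1$, every $\delta$-exposed subset of $\mathcal X$ has at most $C\delta^{-\kappa-\eta}$ elements, where $C$ depends only on $\mathcal X,d,D,\alpha,\eta$.*

The proof is given in Appendix A. Let $\mathrm{Conv}(\mathcal X)$ consist of the restrictions to $\mathcal X$ of convex $1$-Lipschitz functions on $\mathbb R^D$ that are bounded by one in absolute value on $\mathcal X$. Let $\mathcal N(\varepsilon,\mathcal F,\|\cdot\|_\infty)$ denote the covering number of a class $\mathcal F$ in the uniform norm.

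**Theorem 2.2 (Entropy on Hölder manifolds).** *Under (Man), for every $\eta>0$ and $0<\varepsilon\le1$,*
$$\log\mathcal N(\varepsilon,\mathrm{Conv}(\mathcal X),\|\cdot\|_\infty)\lesssim\varepsilon^{-\kappa-\eta}.$$

*Proof.* A class *$\delta$-shatters* $x_1,\dots,x_N$ if there are levels $t_p$ such that, for each choice of signs $\sigma_p$, some member $f$ satisfies $\sigma_p(f(x_p)-t_p)\ge\delta$ for all $p$. We use the following result of Alon et al. (1997). There are universal $C,\theta>0$ such that a $[-1,1]$-valued class on $m$ points that $\theta\varepsilon$-shatters at most $N$ of them satisfies
$$\log \mathcal N(\varepsilon,\mathcal F,\|\cdot\|_\infty)\le C(N+1)\log^2(2m/\varepsilon).$$

Suppose that $\mathrm{Conv}(\mathcal X)$ $\delta$-shatters $x_1,\dots,x_N$. Choose $f_p$ for the pattern whose only positive sign is at $p$, and let $\ell_p$ be a supporting affine function of $f_p$ at $x_p$. For $p'\ne p$,
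$$\ell_p(x_p)\ge t_p+\delta\ge f_{p'}(x_p)+2\delta\ge\ell_{p'}(x_p)+2\delta .$$
Hence $N\lesssim\delta^{-\kappa-\eta/2}$ by Proposition 2.1. Now apply the quoted bound on an $\varepsilon$-net of $\mathcal X$ with $m\lesssim\varepsilon^{-d}$ points. Two members of the class that agree within $2\varepsilon$ on the net agree within $4\varepsilon$ on $\mathcal X$, and the claim follows. ∎

### 2.2 Upper Bound: Dual Perspective

**Assumption (Cost).** The space $\mathcal Y$ is Polish and $c:\mathcal X\times\mathcal Y\to[0,1]$ is continuous. There is a bounded convex set $\mathcal V\supset\mathcal X$ in $\mathbb R^D$ to which every $c(\cdot,y)$ extends as a $1$-Lipschitz function with $c(\cdot,y)-|\cdot|^2$ concave.

After rescaling, this covers $|x-y|^p$ for $p\ge2$ and compact $\mathcal Y\subset\mathbb R^D$.

**Theorem 2.3 (Partial LCA).** *Assume (Man) and (Cost), and let $\eta>0$. Uniformly in $\mu\in\mathcal P(\mathcal X)$ and $\nu\in\mathcal P(\mathcal Y)$, each estimator in (1.1) satisfies*
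$$\mathbb E\big|\hat T_{c,n}-T_c(\mu,\nu)\big|\lesssim\begin{cases}n^{-1/2}&\text{if }\kappa<2,\\ n^{-1/\kappa+\eta}&\text{if }\kappa\ge2.\end{cases}$$

*Proof.* Let $\mathcal F_c$ be the class of functions $f=\inf_y\{c(\cdot,y)-\psi(y)\}$ on $\mathcal X$ such that $f$ and its $c$-transform are bounded by one in absolute value. Theorem 2.2 of HSM states that if $\log\mathcal N(\varepsilon,\mathcal F_c,\|\cdot\|_\infty)\lesssim\varepsilon^{-k}$ for small $\varepsilon$, then the mean error is $O(n^{-1/2})$ for $k<2$ and $O(n^{-1/k})$ for $k>2$, uniformly in $\mu$ and $\nu$.

For $f\in\mathcal F_c$, the function $|\cdot|^2-f$ is a supremum of uniformly Lipschitz convex functions on $\mathcal V$. It therefore extends to a convex function on $\mathbb R^D$ with the same Lipschitz bound, and belongs to a fixed multiple of $\mathrm{Conv}(\mathcal X)$. By Theorem 2.2 above, every $k>\kappa$ is admissible. ∎

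### 2.3 Lower Bound: Primal Perspective

**Theorem 2.4 (Sharpness).** *Let $c(x,y)=|x-y|^2$. There are a $\mathcal C^\alpha$ graph $\mathcal X_*\subset\mathbb R^D$ over $[0,1]^d$, a compact set $\mathcal Y_*\subset\mathbb R^D$ and $\nu\in\mathcal P(\mathcal Y_*)$ with the following property. If $\mu$ is the lift of the uniform distribution on $[0,1]^d$ to $\mathcal X_*$, then each estimator in (1.1) satisfies, for all large $n$,*
$$\mathbb E\,\hat T_{c,n}-T_c(\mu,\nu)\gtrsim n^{-1/\kappa}(\log n)^{-2d-8}.$$

We first describe the construction. Label the coordinates of $\mathbb R^D$ by pairs $(k,i)$ with $1\le i\le d$ and $0\le k<k_i$, where $k_i\in\{q,q+1\}$ and $\sum_ik_i=D$. By (2.1), $\sum_iu_{k_i}=\kappa$. The coordinates with $k=0$ carry the parameter $z$.

For $l\ge1$ let
$$\delta_l=2^{-l},\qquad \rho_{l,k}=\delta_l^{u_k},\qquad r_l=\frac1{4l^2}.$$
Since $\sum_l2r_l<1$, there are cubes $Q_l\subset[0,1]^d$ of side $r_l$ with $\operatorname{dist}(Q_l,Q_{l'})\ge\max(r_l,r_{l'})$ for $l\neq l'$. Let $0\le\chi_l\le1$ be smooth, supported in the interior of $Q_l$, and equal to one on the concentric cube of side $r_l/2$. We may take $r_l^2\chi_l$ bounded in $\mathcal C^2$ uniformly in $l$.

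For $z\in Q_l$ and $k\ge1$ define
$$e_{k,i}(z)=\chi_l(z)\sin(z_i/\rho_{l,k}),\qquad g_{k,i}(z)=r_l^2\rho_{l,k}^\alpha\, e_{k,i}(z),\qquad \tilde g_{k,i}(z)=\frac{r_l^2}{4D}\,e_{k,i}(z),$$
and let $g=\tilde g=0$ outside the cubes. The functions $\rho^\alpha\sin(\cdot/\rho)$, $\rho\le1$, are uniformly bounded in $\mathcal C^\alpha$. Thus $g$ is a sum of disjointly supported functions with bounded $\mathcal C^\alpha$ norms and summable $\mathcal C^1$ norms, so $g\in\mathcal C^\alpha$. The map $\tilde g$ is continuous. Let $\mathcal X_*$ and $\mathcal Y_*$ be the images of $[0,1]^d$ under
$$x(z)=(z,g(z))\qquad\text{and}\qquad y(z)=(z,\tilde g(z)).$$

Put $\varphi(z)=\frac12\langle x(z),y(z)\rangle$ and $b(z',z)=\varphi(z')+\varphi(z)-\langle x(z'),y(z)\rangle$. For all probability measures $P,P'$ on $[0,1]^d$,
$$T_c(x_\#P',y_\#P)=2T_b(P',P)+\int(|x|^2-2\varphi)\,\mathrm dP'+\int(|y|^2-2\varphi)\,\mathrm dP.\tag{2.2}$$
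If $z,z'\in Q_l$, then
$$b(z',z)=\frac12|z-z'|^2+\frac{r_l^4}{8D}\sum_{k\ge1,\,i}\rho_{l,k}^\alpha\big(e_{k,i}(z)-e_{k,i}(z')\big)^2.\tag{2.3}$$
In all other cases we use $b(z',z)\ge\frac12|z-z'|^2-\langle g(z'),\tilde g(z)\rangle$. The inner product vanishes unless $z\in Q_l$ and $z'$ lies in a different cube, in which case it is at most $r_l^2/4\le|z-z'|^2/4$. Hence, for all $z,z'$,
$$b(z',z)\ge\tfrac14|z-z'|^2\qquad\text{and}\qquad b(z,z)=0.\tag{2.4}$$

**Lemma 2.5 (Small neighborhoods).** *There is $\theta>0$ such that the following holds for all large $l$, with $\varepsilon_l=\theta r_l^4\delta_l$. There is a set $G_l\subset Q_l$ of volume at least $\frac12(r_l/4)^d$ such that, for $z\in G_l$, every $z'$ with $\min\{b(z',z),b(z,z')\}\le\varepsilon_l$ lies in the box*
$$R_l(z)=\{z':|z_i'-z_i|\le\rho_{l,k_i}\text{ for all }i\}.$$
*This box has volume $2^d\delta_l^\kappa$.*

*Proof.* Let $G_l$ consist of the points of the concentric cube of side $r_l/4$ at which $|\cos(z_i/\rho_{l,k})|\ge2\theta'$ for all $(k,i)$ with $k\ge1$. For large $l$, all periods are much shorter than $r_l$. A union bound then gives the volume estimate if $\theta'=\theta'(D)\in(0,1)$ is small. Set $\theta=\theta'^4/(8D)$.

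Let $z,z'$ be as in the statement. By (2.4), $|z-z'|\le\theta'\delta_l^{1/2}=\theta'\rho_{l,1}$, so $\chi_l(z')=1$ for large $l$. Suppose that $|z_i-z'_i|\le\theta'\rho_{l,k}$ for some $1\le k<k_i$. Then $|\cos(\cdot/\rho_{l,k})|\ge\theta'$ between $z_i$ and $z_i'$, and (2.3) yields
$$\theta'\frac{|z_i-z_i'|}{\rho_{l,k}}\le|e_{k,i}(z)-e_{k,i}(z')|\le\theta'^2\Big(\frac{\delta_l}{\rho_{l,k}^\alpha}\Big)^{1/2}=\theta'^2\frac{\rho_{l,k+1}}{\rho_{l,k}}.$$
Thus $|z_i-z_i'|\le\theta'\rho_{l,k+1}$, and induction on $k$ completes the proof. ∎

*Proof of Theorem 2.4.* Let $P$ be uniform on $[0,1]^d$, so that $\mu=x_\#P$, and put $\nu=y_\#P$. By (2.4), $T_b(P,P)=0$. By (2.2), the bias of $T_c(\hat\mu_n,\nu)$ is $2\,\mathbb ET_b(\hat P_n,P)$, where $\hat P_n$ is the empirical measure of $Z_1,\dots,Z_n\sim P$.

Take the least $l$ with $2^d\delta_l^\kappa\le1/(2n)$. For each $z\in G_l$, the box $R_l(z)$ contains no observation with probability at least $1/2$. Therefore
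$$\mathbb ET_b(\hat P_n,P)\ge\int\mathbb E\min_jb(Z_j,z)\,\mathrm dP(z)\ge\tfrac12\varepsilon_lP(G_l)\gtrsim\delta_lr_l^{d+4}.$$
Since $\delta_l\asymp n^{-1/\kappa}$ and $l\asymp\log n$, this is the asserted bound. The same estimate holds if the second argument $P$ is replaced by an independent empirical measure, and also if the two arguments are interchanged. ∎

## 3 Applications and Examples

### 3.1 Arbitrary Estimators

We now show that the slow rate is not a defect of the plug-in method. Select points of $G_l$ one at a time, removing the box $R_l(z)$ after choosing $z$. By Lemma 2.5, this produces
$$z_1,\dots,z_{m_l}\in G_l,\qquad m_l\asymp r_l^d\delta_l^{-\kappa},\qquad b(z_a,z_{a'})>\varepsilon_l\quad\text{for }a\ne a'.\tag{3.1}$$
We combine these points with moment matching, as used for OT by Niles-Weed and Rigollet (2022). Perturbations on pairs of atoms also appear in Leung, Okada and Wong (2026).

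**Theorem 3.1 (Minimax lower bound).** *Let $\kappa>2$ and $c(x,y)=|x-y|^2$. There is $C>0$ such that, for all large $n$,*
$$\inf_{\hat T}\ \sup_{\mu\in\mathcal P(\mathcal X_*),\,\nu\in\mathcal P(\mathcal Y_*)}\mathbb E|\hat T-T_c(\mu,\nu)|\ge n^{-1/\kappa}(\log n)^{-C},$$
*where $\hat T$ ranges over all estimators based on $n$ observations from each measure.*

*Proof.* Take the least $l$ with $m_l\ge m:=2n$, and keep $m$ of the points (3.1). Then $\varepsilon_l\ge n^{-1/\kappa}(\log n)^{-O(1)}$. By continuity, there are $z_a'\in Q_l$ with $b(z_a',z_a)=\varepsilon_l/16$. Formula (2.3) shows that $\sqrt b$ is a metric on $Q_l$, so $b\ge\varepsilon_l/4$ between points of different pairs $\{z_a,z_a'\}$.

For $\xi\in[-1,1]^m$, let $P_\xi$ put mass $(1+\xi_a)/(2m)$ at $z_a$ and $(1-\xi_a)/(2m)$ at $z_a'$. Every coupling of $P_\xi$ and $P_0$ moves mass at least $\sum_a|\xi_a|/(2m)$, at a unit cost of at least $\varepsilon_l/16$. Transport within the pairs attains both bounds. By (2.2),
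$$T_c(x_\#P_\xi,y_\#P_0)=\text{const}+\frac1m\sum_a\Big(\frac{\varepsilon_l}{16}|\xi_a|+w_a\xi_a\Big),\qquad|w_a|\lesssim1.\tag{3.2}$$

For every $K\ge1$, there are two distributions on $[-1,1]$ whose moments agree up to order $K$ and whose first absolute moments differ by $\gtrsim1/K$ (see Cai and Low, 2011). Take $K=\lceil2\log_2n\rceil$ and draw the $\xi_a$ independently from one or the other. The two means of (3.2) differ by $\gtrsim\varepsilon_l/K$. Its standard deviations are $O(n^{-1/2})$, which is $o(\varepsilon_l/K)$ because $\kappa>2$.

The pair labels of the observations from $x_\#P_\xi$ are uniform, whatever $\xi$ is. Given these labels, the likelihood is a product of polynomials in the $\xi_a$, each of degree equal to the number of observations in pair $a$. The two mixture laws therefore agree unless some pair is hit more than $K$ times. This has probability at most $m(n/m)^{K+1}\le1/n$. Observations from the fixed measure $y_\#P_0$ carry no information.

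By Markov's and Chebyshev's inequalities, an estimator with maximal risk at most a sufficiently small multiple of $\varepsilon_l/K$ would distinguish the two mixtures with both error probabilities below $1/4$. This is impossible for large $n$. ∎

### 3.2 Convex Functions on Manifolds

**Proposition 3.2 (Sharpness of the entropy bound).** *There is $C>0$ such that, for all small $\varepsilon$,*
$$\log\mathcal N(\varepsilon,\mathrm{Conv}(\mathcal X_*),\|\cdot\|_\infty)\ge\varepsilon^{-\kappa}\log(1/\varepsilon)^{-C}.$$

*Proof.* For the points (3.1), let $\ell_a=\langle\cdot,y(z_a)\rangle-\varphi(z_a)$. Then $\ell_a(x(z_a))-\ell_{a'}(x(z_a))=b(z_a,z_{a'})>\varepsilon_l$ for $a'\neq a$. Hence the $2^{m_l}-1$ functions $\max_{a\in S}\ell_a$, $S\ne\emptyset$, are $\varepsilon_l$-separated on $\mathcal X_*$. They belong to a fixed multiple of $\mathrm{Conv}(\mathcal X_*)$. It remains to take the largest $l$ for which $\varepsilon_l$ exceeds a suitable constant times $\varepsilon$. ∎

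### 3.3 The Role of the Ambient Dimension

The following examples refer to squared Euclidean costs and compactly supported measures.

**Example 3.3 (Hypersurfaces).** For $D=d+1$ we have $\kappa=d/2+(2-\alpha)/4$. Thus, for $d\ge5$, the $\mathcal C^2$ hypothesis behind the rate $n^{-2/d}$ cannot be relaxed to $\mathcal C^\alpha$ for any $\alpha<2$, even in codimension one. The measure $\mu$ of Theorem 2.4 is a Lipschitz image of the uniform distribution on the cube, so it still satisfies $\mathbb ET_c(\hat\mu_n,\mu)\lesssim n^{-2/d}$. Its empirical cost against $\nu$ converges polynomially more slowly than its empirical cost against itself.

**Example 3.4 (Loss of the parametric rate).** Let $d=3$ and $\alpha=5/4$. In $\mathbb R^5$, the earlier bounds give $n^{-5/12}$. Here $\kappa=15/8$, so Theorem 2.3 gives $n^{-1/2}$. In $\mathbb R^6$ we have $\kappa=33/16$, and the minimax rate over $\mathcal P(\mathcal X_*)\times\mathcal P(\mathcal Y_*)$ is $n^{-16/33+o(1)}$.

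**Example 3.5 (High codimension).** Since
$$\frac d\alpha-\kappa=\frac12\sum_{j\ge D}\beta^{\lfloor j/d\rfloor},$$
the exponent $d/\alpha$ obtained from charts can be improved in every finite ambient dimension. The improvement is exponentially small in $D/d$. For $d>2\alpha$, no power of $n$ better than $n^{-\alpha/d}$ is valid for all $D$.

## 4 Discussion

Below $\mathcal C^2$, the worst-case rate of empirical OT depends on the dimension of the simpler support, on its smoothness, and on the ambient dimension. Formula (1.2) gives the exact exponent for $1<\alpha<2$ whenever $\kappa>2$. For $\kappa<2$, the parametric bound holds.

Our bounds leave a factor $n^{o(1)}$ undetermined. In particular, they do not decide whether the rate is parametric when $\kappa=2$. We have not tracked the dependence of the constants on $D$. It would also be interesting to find the exponent when both supports are Hölder manifolds, since the set $\mathcal Y_*$ in our construction is much rougher than $\mathcal X_*$.

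## A Bounds on the Number of Exposed Points

This appendix proves Proposition 2.1. Several of its tools have classical origins. The first family of ellipsoids plays the role of Macbeath regions (Ewald, Larman and Rogers, 1970), whose primal and dual volumes are compared in Arya, da Fonseca and Mount (2012). We define it through a log-Laplace transform, as in Bubeck and Eldan (2019). The injective map in Lemma A.3 is a variant of the parametrization of Minty (1962), and Lemma A.2 is in the spirit of Yomdin (1983). Passing through finitely many scales at a small loss in the exponent is familiar from, for example, Guth (2015).

Exposedness is preserved by rigid motions and by passing to subsets, so it suffices to treat one graph $x(z)=(z,g(z))$, $z\in\mathcal U$. Let $x_p=x(z_p)$, $p=1,\dots,N$, be $3\delta$-exposed by affine functions $\ell_p$. We may assume that $\delta$ is small, and we put $L=\log(1/\delta)$.

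Implicit constants depend only on $d,D,\alpha,g,\mathcal U$. Symmetric matrices are compared as quadratic forms, and $|h|_A^2=h^\top Ah$.

### A.1 Two Families of Ellipsoids

Let $\psi(y)=\max_p\{\langle x_p,y\rangle-\ell_p(x_p)\}$. For $x\in\mathbb R^D$ and $t>0$, consider the probability density proportional to
$$\exp\big((\langle x,y\rangle-\psi(y))/t\big)\qquad\text{on }\{|y|\le2\}.$$
Denote its mean by $\bar y_t(x)$ and its covariance matrix by $t^2A_t(x)$. Differentiation shows that $\bar y_t/t$ has the positive definite Jacobian matrix $A_t$. Clearly $A_1\le4I$.

**Lemma A.1.** *There is $\theta_0=\theta_0(D)\in(0,1)$ such that the following hold for $0<t'\le t$.*

1. *$A_t(x)\lesssim A_{t'}(x)\lesssim(t/t')^2A_t(x)$.*
2. *If $|x'-x|_{A_t(x)}\le2\theta_0$, then $A_t(x')\asymp A_t(x)$, and $|\langle h,\bar y_{t'}(x')-\bar y_{t'}(x)\rangle|\lesssim t|h|_{A_t(x)}$ for all $h$.*
3. *$|x_{p'}-x_p|_{A_\delta(x_p)}>2\theta_0$ for $p\ne p'$.*

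*Proof.* Let $\Gamma_x$ be the convex function $\psi-\langle x,\cdot\rangle$ on $\{|y|\le2\}$, shifted to have minimum zero, and let $y_x$ be a minimizer. Put $K_t(x)=\{\Gamma_x\le t\}$, and let $t\|h\|_{x,t}$ be the oscillation of $\langle h,\cdot\rangle$ on $K_t(x)$. Convexity gives
$$K_{\lambda t}(x)-y_x\subset\lambda(K_t(x)-y_x)\quad(\lambda\ge1),\qquad|\langle h,y-y_x\rangle|\le\max(t,\Gamma_x(y))\,\|h\|_{x,t}.\tag{A.1}$$

Summing over the layers $\{jt\le\Gamma_x<(j+1)t\}$ shows that $\int e^{-\Gamma_x/t}\asymp\operatorname{vol}K_t(x)$, and that $\Gamma_x/t$ has bounded second moment under our density. By (A.1), the second moment of $\langle h,y-y_x\rangle$ is $\lesssim t^2\|h\|^2_{x,t}$.

In the other direction, our density dominates a constant multiple of the uniform density on $K_t(x)$. By John's theorem, the standard deviation of a linear functional on a convex body is comparable to its oscillation. Altogether,
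$$|h|_{A_t(x)}\asymp\|h\|_{x,t},\qquad|\langle h,\bar y_t(x)-y_x\rangle|\lesssim t\|h\|_{x,t}.\tag{A.2}$$
Claim 1 follows, since (A.1) and $K_{t'}(x)\subset K_t(x)$ imply $\|h\|_{x,t}\le\|h\|_{x,t'}\le(t/t')\|h\|_{x,t}$.

Choose $\theta_0$ so that the hypothesis of claim 2 implies $\|x'-x\|_{x,t}\le1/4$. Then $\Gamma_{x'}(y)=\Gamma_x(y)-\langle x'-x,y-y_x\rangle+a$, where (A.1) forces $0\le a\le t/4$. Using (A.1) again, we obtain
$$K_{t/2}(x)\subset K_t(x')\subset K_{2t}(x).\tag{A.3}$$
This proves $A_t(x')\asymp A_t(x)$. The sets $K_{t'}(x)$ and $K_{t'}(x')$, and in particular the points $y_x$ and $y_{x'}$, lie in $K_{2t}(x)$. The bound on the means now follows from (A.2).

Finally, the slope $y_{p'}$ of $\ell_{p'}$ satisfies $\psi(y_{p'})=-\ell_{p'}(0)$. Consequently $\Gamma_{x_p}(y_{p'})=\ell_p(x_p)-\ell_{p'}(x_p)$, which is zero for $p=p'$ and at least $3\delta$ otherwise. Hence $y_{p'}\in K_\delta(x_{p'})\setminus K_{2\delta}(x_p)$ for $p\neq p'$, and (A.3) gives claim 3. ∎

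The second family describes the graph. For $h=(h_1,h_2)\in\mathbb R^d\times\mathbb R^{D-d}$ and $\rho>0$, define $B_\rho(z)$ by
$$|h|^2_{B_\rho(z)}=\rho^{-2}|h_1|^2+\rho^{-2\alpha}|h_2-\nabla g(z)h_1|^2.$$
Hölder continuity of $\nabla g$ yields
$$B_\rho(z')\asymp B_\rho(z)\quad\text{and}\quad|x(z')-x(z)|_{B_\rho(z)}\lesssim1\qquad\text{if }|z'-z|\le\rho.\tag{A.4}$$

We also need a determinant identity. Fix $z$, a number $r\ge1$ and a positive definite matrix $A$. Put
$$\tau=r^{2-2\alpha},\qquad \bar B=r^{2\alpha}B_\rho(z),\qquad J=\rho r^{-\alpha}\nabla x(z).$$
Direct computation gives $J^\top\bar BJ=I_d$ and $B_{\rho/r}(z)=\bar B-(1-\tau)\bar BJJ^\top\bar B$. Since $\bar B-\bar B(A+\bar B)^{-1}\bar B=(A^{-1}+\bar B^{-1})^{-1}$, the matrix determinant lemma shows that
$$\frac{\det(A+B_{\rho/r}(z))}{\det(A+\bar B)}=\det\Big(\tau I_d+(1-\tau)J^\top(A^{-1}+\bar B^{-1})^{-1}J\Big)\ge\tau^d.\tag{A.5}$$

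### A.2 Splitting Clusters

The next lemma says that a Hölder map has few near-zeros at which its derivative is large.

**Lemma A.2 (Near-zeros).** *Let $r,\Lambda\ge1$. Let $F$ be an $\mathbb R^D$-valued map on a convex subset of the unit ball of $\mathbb R^d$, with $\|\nabla F\|\le\Lambda$ and $\|\nabla F(w)-\nabla F(w')\|\le\Lambda|w-w'|^{\alpha-1}$. Let $Z\subset\{|F|\le r^{-\alpha}\}$ have at most $\Lambda$ points in each ball of radius $1/r$. Then, with a constant that also depends on $\Lambda$,*
$$\sum_{w\in Z}\det\big(r^{2-2\alpha}I_d+\nabla F(w)^\top\nabla F(w)\big)^{1/(2\alpha-2)}\lesssim(1+\log r)^d.$$

*Proof.* Let $\sigma_1(w)\ge\dots\ge\sigma_d(w)$ be the singular values of $\nabla F(w)$. Split $Z$ into $\lesssim(1+\log r)^d$ classes, on each of which
$$R_j\le\max\{1/r,\ \sigma_j(w)^{1/(\alpha-1)}\}<2R_j\qquad(1\le j\le d)$$
for fixed $R_j\in\{1/r,2/r,4/r,\dots\}$. We have $1\gtrsim R_1\ge\dots\ge R_d\ge R_{d+1}:=1/r$. On one class the summand is $\asymp\prod_{j\le d}R_j$, so it suffices to show that the class has $\lesssim\prod_{j\le d}R_j^{-1}$ elements.

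Define $\theta\in(0,1)$ by $\Lambda\theta^{\alpha-1}=1/2$. We claim that a subset $S$ of the class with diameter at most $\theta R_j$ splits into $\lesssim(R_j/R_{j+1})^{d-j}$ sets of diameter at most $\theta R_{j+1}$.

This is trivial if $R_j=1/r$. Otherwise, fix $w_0\in S$, so that $\sigma_j(w_0)\ge R_j^{\alpha-1}$. Let $\Pi$ project onto the span of the first $j$ right singular vectors of $\nabla F(w_0)$. For $w,w'\in S$,
$$R_j^{\alpha-1}|\Pi(w-w')|\le|\nabla F(w_0)(w-w')|\le2r^{-\alpha}+\tfrac12R_j^{\alpha-1}|w-w'|.$$
It follows that $|w-w'|\le4/r+2|(I-\Pi)(w-w')|$. Partition $(I-\Pi)S$ into $\lesssim(R_j/R_{j+1})^{d-j}$ sets of diameter at most $R_{j+1}$. Their preimages in $S$ have diameter at most $6R_{j+1}$, and a bounded subdivision proves the claim.

Start from $\lesssim R_1^{-d}$ sets of diameter at most $\theta R_1$ and apply the claim for $j=1,\dots,d$. The class is split into
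$$\lesssim R_1^{-d}\prod_{j\le d}(R_j/R_{j+1})^{d-j}=\prod_{j\le d}R_j^{-1}$$
sets, each with at most $\Lambda$ elements. ∎

For $0<\rho,t\le1$, a *$(\rho,t)$-cluster* is a set $S$ of indices with a center $o\in S$ such that
$$|z_p-z_o|\le\rho\qquad\text{and}\qquad|x_p-x_o|_{A_t(x_o)}\le\theta_0\qquad\text{for all }p\in S.$$
By Lemma A.1 and (A.4), both $A_t(x_p)$ and $B_\rho(z_p)$ vary by bounded factors over a cluster. Clusters with $t=\delta$ are singletons.

Any set of indices can be split greedily into $(\rho,t)$-clusters: choose a remaining index as a center, and assign to it all remaining indices that satisfy the two conditions. A center $p$ and a later center $p'$ then satisfy
$$|z_{p'}-z_p|>\rho\qquad\text{or}\qquad|x_{p'}-x_p|_{A_t(x_p)}>\theta_0.\tag{A.6}$$

**Lemma A.3 (Splitting).** *Let $S$ be a $(\rho,t)$-cluster and let $\lambda,r\ge1$. In the formulas below, all matrices are evaluated at $x_p$ or $z_p$.*

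1. *$S$ splits into $(\rho,t/\lambda)$-clusters $S_j$ with*
$$\sum_j\max_{p\in S_j}\frac{\det(A_{t/\lambda}+\lambda A_t+B_\rho)}{\det(\lambda^2A_t+B_\rho)^{1/2}\det(A_{t/\lambda}+B_\rho)^{1/2}}\lesssim1.$$
2. *$S$ splits into $(\rho/r,t)$-clusters $S_j$ with*
$$\sum_j\max_{p\in S_j}\left(\frac{\det(A_t+B_{\rho/r})}{\det(A_t+r^{2\alpha}B_\rho)}\right)^{1/(2\alpha-2)}\lesssim(1+\log r)^d.$$

*Proof.* Use the greedy splitting. Up to bounded factors, each maximum may be evaluated at the center of $S_j$. Likewise, $A_t$ and $B_\rho$ may be replaced by their values $A$ and $B$ at the center $o$ of $S$.

*Part 1.* For each new center $p$, put $A_p'=A_{t/\lambda}(x_p)$ and
$$\mathcal E_p=\{x:|x-x_p|_{A_p'+B}\le\theta_1\},$$
where $\theta_1>0$ is a small constant. By Lemma A.1, $A_{t/\lambda}\asymp A_p'$ on $\mathcal E_p$. If $\mathcal E_p$ met $\mathcal E_{p'}$ for a later center $p'$, we would have $A_p'\asymp A'_{p'}$ and hence $|x_{p'}-x_p|_{A_p'+B}\lesssim\theta_1$. For small $\theta_1$, this contradicts (A.6) for the new clusters. The ellipsoids are therefore disjoint.

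Since $A\lesssim A_p'$, for small $\theta_1$ every $x\in\bigcup_p\mathcal E_p$ satisfies $|x-x_o|_A\le2\theta_0$ and $|x-x_o|_B\lesssim1$. Consider
$$F(x)=\frac\lambda t\,\bar y_{t/\lambda}(x)+(\lambda A+B)x.$$
Its Jacobian matrix $A_{t/\lambda}(x)+\lambda A+B$ is positive definite on $\mathbb R^D$, so $F$ is injective. On the union of the ellipsoids, Lemma A.1 and the Cauchy–Schwarz inequality give
$$|\langle h,F(x)-F(x_o)\rangle|\lesssim\lambda|h|_A+|h|_B\qquad\text{for all }h.$$
The image of this union thus has volume $\lesssim\det(\lambda^2A+B)^{1/2}$. By a change of variables,
$$\sum_p\operatorname{vol}(\mathcal E_p)\det(A_p'+\lambda A+B)\lesssim\det(\lambda^2A+B)^{1/2}.$$
This proves part 1, because $\operatorname{vol}(\mathcal E_p)\asymp\det(A_p'+B)^{-1/2}$.

*Part 2.* Let $W=(A^{-1}+r^{-2\alpha}B^{-1})^{-1}$ and define
$$F(w)=r^{-\alpha}W^{1/2}\big(x(z_o+\rho w)-x_o\big)\qquad\text{for }|w|\le1,\ z_o+\rho w\in\mathcal U.$$
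Since $W\le r^{2\alpha}B$, the definition of $B$ shows that $\nabla F$ is bounded and $(\alpha-1)$-Hölder, with bounded constants. Since $W\le A$, we have $|F(w_p)|\le r^{-\alpha}$ at $w_p=(z_p-z_o)/\rho$ for all $p\in S$.

Each ball of radius $1/r$ contains $w_p$ for only boundedly many new centers $p$. Indeed, the corresponding indices split into boundedly many sets on which $z_p$ has diameter at most $\rho/r$ and $x_p$ has small $|\cdot|_A$-diameter. By (A.6), each such set contains at most one center.

Finally, (A.5) bounds the determinant ratio at $p$ by a constant times
$$\det\big(r^{2-2\alpha}I_d+\nabla F(w_p)^\top\nabla F(w_p)\big).$$
Lemma A.2 completes the proof. ∎

### A.3 Comparing Orders of Refinement

*Proof of Proposition 2.1.* Let $\omega=(\log N)/L$ and fix $0<\varepsilon<1$. We show that $\omega\le\kappa+O(\sqrt\varepsilon)$ whenever $\delta$ is small enough in terms of $\varepsilon$ and the graph. The constants in $O(\sqrt\varepsilon)$ depend only on $d$ and $D$, so this proves the proposition.

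**Step 1: the cost of a refinement.** Fix a grid $0=v_0<\dots<v_I=1$ of mesh at most $\varepsilon$ that contains $\alpha u_0,\dots,\alpha u_q$. For a given index $p$, write
$$A[v]=A_{\delta^v}(x_p),\qquad B[u]=B_{\delta^u}(z_p),\qquad\langle\!\langle W\rangle\!\rangle=\frac{\log\det W}{2L}.$$
For real $u$ and $b\ge0$, the definition of $B_\rho$ gives
$$B[u+b]\ge\delta^{-2b}B[u],\qquad\langle\!\langle B[u]\rangle\!\rangle=(\alpha D-(\alpha-1)d)\,u.\tag{A.7}$$

For the $i$-th grid interval, abbreviate $a=v_{i+1}-v_i$, $\lambda=\delta^{-a}$, $A=A[v_i]$ and $A'=A[v_{i+1}]$. With $B=B[u]$, define
$$\begin{aligned}
V_i(u)&=\langle\!\langle\lambda^2A+B\rangle\!\rangle+\langle\!\langle A'+B\rangle\!\rangle-2\langle\!\langle A'+\lambda A+B\rangle\!\rangle,\\
H_i(u,b)&=\big(\langle\!\langle A'+\delta^{-2\alpha b}B\rangle\!\rangle-\langle\!\langle A'+B[u+b]\rangle\!\rangle\big)/(\alpha-1).
\end{aligned}$$
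The weights in the two parts of Lemma A.3 are $\delta^{V_i(u)}$ and $\delta^{H_i(u,b)}$. By (A.5), $H_i(u,b)\le db$, and clearly $H_i(u,0)=0$.

We compare $V_i$ with
$$Y_i(u)=\langle\!\langle\lambda^2A+B\rangle\!\rangle-\langle\!\langle A'+B\rangle\!\rangle,\qquad M_i(u)=2\langle\!\langle\lambda^2A+B\rangle\!\rangle-2\langle\!\langle\lambda A+B\rangle\!\rangle\le Da.$$
Both $Y_i-V_i$ and $\frac12M_i-V_i$ are sums of terms of the form $\langle\!\langle W+W'+B\rangle\!\rangle-\langle\!\langle W+B\rangle\!\rangle$ with $\{W,W'\}=\{A',\lambda A\}$. Such a term equals $\langle\!\langle I_D+W'^{1/2}(W+B)^{-1}W'^{1/2}\rangle\!\rangle$. Therefore
$$Y_i-V_i\ \text{ and }\ \tfrac12M_i-V_i\ \text{ are nonnegative and nonincreasing in }u.\tag{A.8}$$

**Step 2: each order of refinement bounds $N$.** A *path* is a nondecreasing, $(1/\alpha)$-Lipschitz function $\gamma$ on $[0,1]$ with $\gamma(0)=0$. For a shift $s\in[0,\sqrt\varepsilon]$, put $s_i=s+\gamma(v_i)$ and $b_i=s_{i+1}-s_i$.

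Since $A_1\le4I$, the indices split into $\lesssim\delta^{-ds}$ clusters of type $(\delta^s,1)$. Refine these with Lemma A.3 in the order
$$(\delta^{s_i},\delta^{v_i})\ \to\ (\delta^{s_i},\delta^{v_{i+1}})\ \to\ (\delta^{s_{i+1}},\delta^{v_{i+1}}),\qquad i=0,\dots,I-1.$$
The final clusters are singletons. Backward induction over the refinements gives
$$\sum_{p=1}^N\delta^{\sum_i(V_i(s_i)+H_i(s_i,b_i))}\le C\delta^{-ds}(CL^d)^{2I}.$$

Let $\mathbb E$ denote the average over uniform $p\in\{1,\dots,N\}$ and uniform $s\in[0,\sqrt\varepsilon]$. Set
$$V(\gamma)=\mathbb E\sum_iV_i(s_i),\qquad Y(\gamma)=\mathbb E\sum_iY_i(s_i),\qquad H(\gamma)=\mathbb E\sum_iH_i(s_i,b_i).$$
As $I$ does not depend on $\delta$, Jensen's inequality shows for small $\delta$ that
$$E(\gamma):=V(\gamma)+H(\gamma)-\omega\ge-O(\sqrt\varepsilon).\tag{A.9}$$

**Step 3: a telescoping identity.** For $0\le\alpha b\le a$, the definitions give
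$$Y_i(u)+(\alpha-1)H_i(u,b)=\langle\!\langle A+B[u]\rangle\!\rangle-\langle\!\langle A'+B[u+b]\rangle\!\rangle+\alpha Db+\Big(1-\frac{\alpha b}a\Big)M_i(u)+\mathrm{err}_i,\tag{A.10}$$
where
$$\mathrm{err}_i=\big(\langle\!\langle\lambda^2A+B\rangle\!\rangle-\langle\!\langle A+B\rangle\!\rangle\big)-\big(\langle\!\langle A'+B\rangle\!\rangle-\langle\!\langle\delta^{2\alpha b}A'+B\rangle\!\rangle\big)-\Big(1-\frac{\alpha b}a\Big)M_i(u).$$

We claim that these errors are small on average. The function
$$\vartheta(A,B)=\operatorname{tr}\big(A(A+B)^{-1}\big)=D-\operatorname{tr}\big(B(A+B)^{-1}\big)$$
takes values in $[0,D]$. It increases in $A$, decreases in $B$, and is invariant under joint scaling. Moreover,
$$\frac{\mathrm d}{\mathrm d\zeta}\langle\!\langle\delta^{-2\zeta}A+B\rangle\!\rangle=\vartheta(\delta^{-2\zeta}A,B).$$
Thus $\mathrm{err}_i=a\vartheta_1-\alpha b\,\vartheta_2-(a-\alpha b)\vartheta_3$, where each $\vartheta_j$ is an average of values $\vartheta(\tilde A,B[u])$. For small $\delta$, Lemma A.1 ensures that all the matrices $\tilde A$ satisfy $\delta^{3\varepsilon}A\le\tilde A\le\delta^{-3\varepsilon}A$. With (A.7), this gives
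$$|\mathrm{err}_i|\le a\big(\vartheta(A,B[u-2\varepsilon])-\vartheta(A,B[u+2\varepsilon])\big).$$
By monotonicity, the integral of the right-hand side over $u\in\mathbb R$ is at most $4D\varepsilon a$. Averaging over the shift $s$ therefore yields, along every path,
$$\mathbb E\sum_i|\mathrm{err}_i|\le4D\sqrt\varepsilon.\tag{A.11}$$

**Step 4: comparison of neighboring paths.** Consider
$$\gamma_k(v)=\min\{v/\alpha,\ u_k\}\quad(0\le k\le q),\qquad\gamma_k'(v)=\min\{v/\alpha,\ u_k+(v-\alpha u_k)/2\}\quad(0\le k<q).$$
Both follow $v/\alpha$ up to $v=\alpha u_k$, and then continue with slopes $0$ and $1/2$, respectively. By (2.1),
$$\gamma_k\le\gamma_k'\le\gamma_{k+1}\qquad\text{and}\qquad\gamma_k'(1)=\gamma_{k+1}(1)=u_{k+1}.$$
Let $\Phi_k$ and $\Phi_k'$ be the values of $\mathbb E\sum_{i:\,v_i\ge\alpha u_k}M_i(s_i)$ along $\gamma_k$ and $\gamma_k'$. By (A.8),
$$V(\gamma_k)-V(\gamma_k')\le\tfrac12(\Phi_k-\Phi_k').\tag{A.12}$$

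Next, sum (A.10) along $\gamma_k'$ and along $\gamma_{k+1}$. These paths have the same endpoints, so the telescoping terms and the terms $\alpha Db$ have equal sums. The coefficient of $M_i$ is $0$, $\beta$ or $1$ where the slope is $1/\alpha$, $1/2$ or $0$, respectively. Together with (A.8) and (A.11), this gives
$$\begin{aligned}V(\gamma_k')-V(\gamma_{k+1})&\le Y(\gamma_k')-Y(\gamma_{k+1})\\&=(\alpha-1)\big(H(\gamma_{k+1})-H(\gamma_k')\big)+\beta\Phi_k'-\Phi_{k+1}+O(\sqrt\varepsilon).\end{aligned}\tag{A.13}$$

Add $2\beta$ times (A.12) to (A.13). Since $2\beta+(\alpha-1)=1$, the result can be written as
$$2\beta E(\gamma_k)+(\alpha-1)E(\gamma_k')-E(\gamma_{k+1})\le\beta\Phi_k-\Phi_{k+1}-2\beta\big(H(\gamma_{k+1})-H(\gamma_k)\big)+O(\sqrt\varepsilon).$$
The paths $\gamma_k$ and $\gamma_{k+1}$ agree up to $\alpha u_k$, after which $\gamma_k$ is constant. Since $H_i(u,b)\le db$, we have
$$H(\gamma_{k+1})-H(\gamma_k)=\tfrac12d\beta^k-\Delta_k\qquad\text{with }\Delta_k\ge0.$$
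Put $\Psi_k=\Phi_k-2E(\gamma_k)$. Applying (A.9) to $\gamma_k'$ and $\gamma_{k+1}$, we obtain
$$\Psi_{k+1}\le\beta\Psi_k-d\beta^{k+1}+2\beta\Delta_k+O(\sqrt\varepsilon).$$
Also $\Psi_0\le D+O(\sqrt\varepsilon)$, by (A.9) and $M_i\le Da$. With $\Delta=\sum_{k<q}\Delta_k$, iteration gives
$$\Psi_q\le(D-qd)\beta^q+2\beta\Delta+O(\sqrt\varepsilon),\qquad H(\gamma_q)=du_q-\Delta.\tag{A.14}$$

**Step 5: conclusion.** Sum (A.10) along the part $v\le\alpha u_q$ of $\gamma_q$, where the coefficient of $M_i$ vanishes. We have $A[0]+B[s]\lesssim B[s]$ and $A[\alpha u_q]+B[s+u_q]\ge B[s+u_q]$. Hence (A.7) and (A.11) give
$$\mathbb E\sum_{i:\,v_i<\alpha u_q}Y_i(s_i)\le(\alpha-1)\big(du_q-H(\gamma_q)\big)+O(\sqrt\varepsilon)=(\alpha-1)\Delta+O(\sqrt\varepsilon).$$
By (A.8), we may use $V_i\le Y_i$ on this part of the path and $V_i\le M_i/2$ on the rest. Therefore
$$V(\gamma_q)\le(\alpha-1)\Delta+\tfrac12\Phi_q+O(\sqrt\varepsilon).$$
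Combining this with (A.14) and (2.1), we find
$$\begin{aligned}\omega&=V(\gamma_q)+H(\gamma_q)-E(\gamma_q)\\&\le du_q-2\beta\Delta+\tfrac12\Psi_q+O(\sqrt\varepsilon)\\&\le du_q+\tfrac12(D-qd)\beta^q-\beta\Delta+O(\sqrt\varepsilon)\ \le\ \kappa+O(\sqrt\varepsilon).\end{aligned}$$
This completes the proof. ∎
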